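# Exact Posynomial Reformulations of a Robust Assignment Constraint Need $N(2^{N-1}-1)$ Additions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust geometric programs are usually solved through approximations. Chassein and Goerigk showed that the problem is co-NP hard, so that a tractable exact reformulation cannot be expected in general. We prove, without complexity assumptions, that exact reformulation by posynomial constraints can be exponentially expensive even for easy instances. Our example is one constraint with $N$ terms and certain coefficients, whose exponents range over the doubly stochastic matrices. A given point can be checked by solving an assignment problem. Nevertheless, the least number of additions in the posynomials of an exact reformulation is precisely $N(2^{N-1}-1)$. This holds even if auxiliary variables, real exponents, and arbitrary polynomial and integrality constraints on the logarithms of the variables are free. The bound concerns exactness only: $N^2$ additions give a safe approximation of any prescribed accuracy.

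**Keywords** Robust optimization; Geometric programming; Extended formulations; Lower bounds

## 1 Introduction

A geometric program bounds sums of monomials from above and becomes convex after a logarithmic change of variables. Much of its modeling power is due to auxiliary variables, which allow a short program to express exponentially many inequalities.

This is especially useful in robust optimization, where a constraint has to hold for all data from an uncertainty set. A linear program with polyhedral uncertainty can always be rewritten as a linear program of similar size. It is natural to ask for an analogue in geometric programming.

Hsiung, Kim, and Boyd [8] approximated robust geometric programs and asked whether a tractable exact reformulation exists. Further approximations are due to Saab, Burnell, and Hoburg [17]. Chassein and Goerigk [5] proved co-NP hardness for polyhedral uncertainty, already for one posynomial with uncertain exponents and certain coefficients. Their argument does not apply to instances whose worst case is easy to compute. For uncertain coefficients, Chandrasekaran and Shah [4] found exact reformulations in a larger class of programs, which admits conic constraints and bounds of an exponential by an affine function.

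In this note we give an instance of the type considered in [5] whose worst case is an assignment problem, and we determine exactly how many additions its posynomial reformulations need. The lower bound allows any amount of linear, semidefinite, nonconvex polynomial or integer programming on the logarithms of the variables. It therefore differs in nature from bounds on linear and semidefinite formulations [14, 16]. Note also that our uncertainty set is described by only $N^2$ inequalities.

The closest earlier results concern tropical circuits. Jerrum and Snir [9] obtained the number $N(2^{N-1}-1)$ for the permanent over several semirings. In the tropical case it counts the additions in a circuit for the assignment problem. Hertrich and Stargalla [7] recently proved a bound of $2^{\Omega(N)}$ when multiplication by positive scalars is also allowed. Such circuits are special geometric programs, and bounds for them do not carry over in general. For example, spanning trees need superpolynomial tropical circuits [10], but only linearly many additions in our model (Proposition 3.7). Our proof uses an argument of Ax [1] to extract algebraic functions from an arbitrary reformulation, and it ends with a weighted count in the spirit of [9].

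## 2 Robust Geometric Programming and Reformulations

A monomial in positive variables is a function $c\prod_l x_l^{a_l}$ with $c>0$ and $a_l\in\mathbb R$. A posynomial is a sum of monomials. In the model of [5, 8], the exponents and the logarithms of the coefficients are affine in a parameter $u\in\mathcal U$. We study the constraint

$$\sup_{u\in\mathcal U}\ \sum_{i=1}^N\prod_{k=1}^N x_{ik}^{u_{ik}}\le 1,$$

where $\mathcal U$ is the polytope of doubly stochastic $N\times N$ matrices. The sum is convex in $u$, and the vertices of $\mathcal U$ are the permutation matrices. Hence, the feasible set is

$$S_N=\Big\{x\in\mathbb R_{>0}^{N\times N}\ \Big|\ \sum_i x_{i\sigma(i)}\le1\text{ for all permutations }\sigma\Big\}.$$

The same set arises from the constraint $\sup_{u\in\mathcal U}\sum u_{ik}x_{ik}\le1$ with uncertain coefficients. More generally, for a family $\mathcal F$ of subsets of a finite set $E$, we write

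$$S(\mathcal F)=\Big\{x\in\mathbb R^E_{>0}\ \Big|\ \sum_{e\in A}x_e\le1\text{ for all }A\in\mathcal F\Big\}.$$

**Definition 2.1.** A *formulation* is a finite system

$$f_i(x,s)\le1\quad(i\in I),\qquad \log(x,s)\in C.$$

Here $s$ is a vector of positive auxiliary variables, $f_i$ is a posynomial with $K_i$ terms, and $C$ is a countable union of semialgebraic sets. The *cost* is the number of additions $\sum_i(K_i-1)$. The formulation *accepts* $x$ if the system holds for some $s$. It is *safe* for a set $S$ if it accepts only points of $S$, and *exact* if it accepts precisely these points.

Ordinary geometric programs are the case where $C$ is an affine subspace. The definition also covers all polynomial, semidefinite and integrality constraints on $\log(x,s)$.

The set $S_N$ is easy in several respects. Membership of a rational point can be decided in polynomial time. By linear programming duality, $y=\log x$ is feasible if and only if there are $a,b\in\mathbb R^N$ with

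$$e^{y_{ik}}\le a_i+b_k\quad\text{for all } i,k,\qquad \sum_i a_i+\sum_k b_k\le1. \tag{1}$$

This is a small convex system of the kind used in [4]. Further, for $0<\varepsilon<1$ consider the geometric program of cost $N^2$ with constraints

$$1+\varepsilon x_{ik}\le\alpha_i\beta_k\quad\text{for all } i,k,\qquad\prod_i\alpha_i\prod_k\beta_k\le1+\varepsilon. \tag{2}$$

By the same duality, applied to logarithms, it accepts $x$ if and only if $\prod_i(1+\varepsilon x_{i\sigma(i)})\le1+\varepsilon$ for all $\sigma$. With $t=\sum_ix_{i\sigma(i)}$, this product lies between $1+\varepsilon t$ and $e^{\varepsilon t}$. Hence, (2) is safe and accepts all of $(1-\varepsilon/2)S_N$.

## 3 Complexity Result

We regard rows $i$ and columns $k$ as the $2N$ vertices of a bipartite graph. Let

$$Z_N=\Big\{z\in\mathbb R^{2N}_{>0}\ \Big|\ \sum_i z_i+\sum_k z_k=1\Big\},\qquad x_{ik}(z)=z_i+z_k.$$

At $x(z)$, all $N!$ inequalities of $S_N$ are tight. Null sets in $Z_N$ refer to Lebesgue measure on its affine hull.

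**Theorem 3.1.** *Let $N\ge2$. The least cost of an exact formulation of $S_N$ is $N(2^{N-1}-1)$, and it is attained by an ordinary geometric program. Moreover, a safe formulation of smaller cost accepts $x(z)$ only for a null set of $z\in Z_N$.*

The proof needs four lemmas. For an open ball $\Omega\subset\mathbb R^d$, let $\mathcal M$ be the field of fractions of the real analytic functions on $\Omega$. A *derivation* is an $\mathbb R$-linear map $\delta:\mathcal M\to\mathcal M$ that obeys the product rule. It obeys the chain rule for polynomials, but not necessarily for the exponential function.

We call $f\in\mathcal M$ *algebraic* if it is algebraic over the field $\mathbb R(z)$ of rational functions. As the characteristic is zero, this holds if and only if $\delta f=0$ for every derivation that vanishes on $\mathbb R(z)$. Operations on vectors are meant componentwise.

The first lemma is an instance of the method of Ax [1].

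**Lemma 3.2.** *Let $\ell,\eta:\Omega\to\mathbb R^n$ be analytic and $\gamma=e^\ell$. Assume that $\eta\cdot(\delta\gamma/\gamma)=\eta\cdot\delta\ell$ for every derivation $\delta$. Then, for each fixed $z^0\in\Omega$, the function $\eta(z^0)\cdot\ell$ is constant, and $\eta(z^0)\cdot(\delta\gamma/\gamma)=0$ for every $\delta$.*

*Proof.* Put $\omega(\delta)=\delta\gamma/\gamma-\delta\ell$. A partial derivative $\partial$ satisfies $\omega(\partial)=0$. Therefore,

$$\partial\,\omega(\delta)=\partial\,\omega(\delta)-\delta\,\omega(\partial)=\omega(\partial\delta-\delta\partial).$$

The commutator is again a derivation. Differentiating $\eta\cdot\omega(\delta)=0$ thus gives $(\partial\eta)\cdot\omega(\delta)=0$ for all $\delta$. By induction, the same holds for all higher derivatives of $\eta$.

Fix $\delta$ and a point $z'$ at which $\omega(\delta)$ is analytic. The function $z\mapsto\eta(z)\cdot\omega(\delta)(z')$ has zero Taylor series at $z'$, so it vanishes on $\Omega$. Hence, $h=\eta(z^0)\cdot\ell$ satisfies

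$$\delta h=\eta(z^0)\cdot(\delta\gamma/\gamma)\quad\text{for all }\delta.$$

Write the entries of $\eta(z^0)$ as integer combinations of reals $c_i$ that are linearly independent over $\mathbb Q$. Then $\delta h=\sum_ic_i\,\delta u_i/u_i$ for all $\delta$, where the $u_i$ are products of integer powers of the $\gamma_k$. By [15, Proposition 4], such an identity with $\mathbb Q$-independent constants forces $h$ and all $u_i$ to be algebraic over the ground field $\mathbb R$. So $h$ is constant, and both claims follow. □

For $q,q'\in(0,1)$ let

$$\operatorname{kl}(q,q')=q\log\frac q{q'}+(1-q)\log\frac{1-q}{1-q'}.$$

Recall that the relative entropy of two probability vectors is nonnegative and vanishes only if they are equal.

**Lemma 3.3.** *Let $Z\subset\mathbb R^d$ be open and semialgebraic, and let $x:Z\to\mathbb R^E_{>0}$ be affine. Let $\mathcal G\subset\mathcal F$ satisfy $\sum_{e\in A}x_e(z)=1$ for all $A\in\mathcal G$ and $z\in Z$. Assume that a safe formulation of $S(\mathcal F)$ of cost $m$ accepts $x(z)$ for a non-null set of $z$.*

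*Then there are a ball $\Omega\subset Z$ and a list of at most $m$ nonconstant, analytic, algebraic functions $q_j:\Omega\to(0,1)$ with the following property. Each $A\in\mathcal G$ has an index set $J_A$ and positive functions $\lambda^A_j$ such that, for all $z,z'\in\Omega$,*

$$\sum_{e\in A}x_e(z)\log\frac{x_e(z)}{x_e(z')}=\sum_{j\in J_A}\lambda_j^A(z)\operatorname{kl}\big(q_j(z),q_j(z')\big). \tag{3}$$

*Proof.* We first simplify the formulation. Using variables for partial sums, split each constraint with $K\ge2$ terms into $K-1$ constraints with two terms. Introduce a variable for each of these terms. Monomial equations and inequalities are linear in the logarithms and can be moved into $C$. If $\gamma=e^\ell$ is the vector of all variables, the system becomes

$$\ell\in C,\qquad g_j(\ell):=q_j+r_j\le1\quad(j=1,\dots,m),$$

where $q_j$ and $r_j$ are entries of $\gamma$. We may assume that $m$ is minimal among all systems of this form that satisfy the hypothesis.

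Every semialgebraic set is a countable union of sets

$$\{\ell\in O\mid P_1(\ell)=\dots=P_c(\ell)=0\},$$

where $O$ is an open ball, $c\geq0$, and the polynomials $P_t$ have independent gradients on the set. Indeed, outside a semialgebraic subset of smaller dimension, it agrees locally with the nonsingular part of its Zariski closure [3, Sections 2.8 and 3.3], and one can use induction. A countable union of null sets is null. Hence, we may replace $C$ by a single such piece.

Next we choose multipliers. Let $\ell$ be feasible with $x$-part $x(z)$, and let $A\in\mathcal G$. By safety, $\ell$ maximizes $g_A(\ell):=\sum_{e\in A}x_e$ over the feasible set. The Fritz John conditions give $\lambda^A_0,\dots,\lambda^A_m\ge0$ and reals $\mu^A_t$ such that

$$\eta^A:=\lambda^A_0\nabla g_A-\sum_{j=1}^m\lambda_j^A\nabla g_j=\sum_t\mu^A_t\nabla P_t,\qquad\lambda^A_j(1-g_j)=0\quad(j\ge1).$$

As the $\nabla P_t$ are independent, we can require $\sum_{j=0}^m\lambda_j^A=1$.

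Consider the set of all tuples $(z,\ell,(\lambda^A,\mu^A)_{A\in\mathcal G})$ that satisfy these conditions. It is semianalytic and thus a countable union of analytic submanifolds [2, Section 2]. Its projection to $Z$ is not null. By Sard's theorem, the projection is a submersion at some point of one of these manifolds. Hence, $\ell$ and all multipliers can be chosen as analytic functions of $z$ on a ball $\Omega$. After shrinking $\Omega$, each $\lambda_j^A$ is either identically zero or everywhere positive. Let $J_A=\{j\ge1\mid\lambda_j^A>0\}$. For $j\in J_A$ we have $q_j+r_j=1$ on $\Omega$.

Every derivation $\delta$ now satisfies

$$\begin{aligned}
\eta^A\cdot\delta\ell&=\sum_t\mu_t^A\,\delta\big(P_t(\ell)\big)=0,\\
\eta^A\cdot(\delta\gamma/\gamma)&=\lambda_0^A\,\delta\Big(\sum_{e\in A}x_e\Big)-\sum_{j\in J_A}\lambda_j^A\,\delta(q_j+r_j)=0.
\end{aligned}$$

Lemma 3.2 yields $\eta^A(z)\cdot(\ell(z)-\ell(z'))=0$. This is (3) with the left side multiplied by $\lambda_0^A(z)$.

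No $q_j$ with $j\in J_A$ is constant. Otherwise we could replace constraint $j$ by two linear equations in $C$ that fix $q_j$ and $r_j$. The new system would be safe and accept $x(z)$ for all $z\in\Omega$, contradicting the minimality of $m$. It follows that $\lambda_0^A>0$. For if $\lambda_0^A=0$, then $J_A$ is nonempty and the identity makes its functions $q_j$ constant. Dividing by $\lambda_0^A$ gives (3).

It remains to show that these $q_j$ are algebraic. Let $\delta$ vanish on $\mathbb R(z)$, so that $\delta x_e=0$. For fixed $z^0$, Lemma 3.2 gives

$$\sum_{j\in J_A}\lambda_j^A(z^0)\Big(q_j(z^0)\frac{\delta q_j}{q_j}+r_j(z^0)\frac{\delta r_j}{r_j}\Big)=0.$$

Choose $z^0$ in the dense set where all $\delta q_j$ and $\delta^2q_j$ are analytic. Apply $\delta$ once more and evaluate at $z^0$. As $r_j=1-q_j$, the terms with $\delta^2$ cancel, and we get

$$\sum_{j\in J_A}\lambda_j^A\,(\delta q_j)^2\Big(\frac1{q_j}+\frac1{r_j}\Big)=0\quad\text{at }z^0.$$

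All summands are nonnegative. Hence, $\delta q_j=0$, and $q_j$ is algebraic. The required list consists of the $q_j$ with $j\in\bigcup_AJ_A$. □

Write $x_A=(x_e)_{e\in A}$. Note that (3) implies

$$x_A(z)=x_A(z')\iff q_j(z)=q_j(z')\text{ for all }j\in J_A. \tag{4}$$

In particular, $(q_j)_{j\in J_A}$ is injective on every affine slice of $\Omega$ on which $x_A$ is injective. By invariance of domain,

$$|J_A|\ge\text{rank of the affine map }z\mapsto x_A(z). \tag{5}$$

The next lemma exploits algebraicity. Let $\partial_v$ be the derivative in direction $v$, and let $V(f)=\{v\in\mathbb R^d\mid\partial_vf\equiv0\}$.

**Lemma 3.4.** *Let $f_1,\dots,f_T$ be positive, analytic, algebraic functions on $\Omega$, and let $c_t$ be reals such that $\sum_tc_t\log f_t$ is constant. If $v_1,\dots,v_T\in\mathbb R^d$ satisfy $v_s-v_t\in V(f_s)+V(f_t)$ for all $s,t$, then*

$$\varphi:=\sum_tc_t\frac{\partial_{v_t}f_t}{f_t}\equiv0.$$

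*Proof.* Differentiating the constant sum shows that, for every $v$,

$$\varphi=\sum_tc_t\frac{\partial_{v_t-v}f_t}{f_t}. \tag{6}$$

This identity persists when all $f_t$ are continued analytically along a common path in $\mathbb C^d$. We estimate the finitely many branches of $\varphi$ obtained in this way.

Let $\Sigma$ be an irreducible hypersurface in complex projective space. Near a general point of $\Sigma$, choose coordinates $(\tau,w)$ with $\Sigma=\{\tau=0\}$. By Puiseux's theorem, each branch of $f_t$ has the form $\tau^\kappa h(\tau^{1/\nu},w)$ with $\kappa\in\mathbb Q$, $\nu\in\mathbb N$, and $h$ holomorphic and nonvanishing. Hence, $\xi f_t/f_t$ is locally bounded for every holomorphic vector field $\xi$ tangent to $\Sigma$.

First let $\Sigma=\{P=0\}$ for an irreducible polynomial $P$. Call $t$ *special* if $\partial_vP=0$ for all $v\in V(f_t)$.

If $t$ is not special, take $v\in V(f_t)$ with $\partial_vP\ne0$. The coefficients of the monic minimal polynomial of $f_t$ over $\mathbb C(z)$ are annihilated by $\partial_v$, since differentiation would otherwise give a relation of lower degree. Thus, the poles of these coefficients, the zeros of the constant coefficient, and the zeros of the discriminant form hypersurfaces that are invariant under translation along $v$. None of them is $\Sigma$. Therefore, all branches of $f_t$ are holomorphic and nonzero at a general point of $\Sigma$, and term $t$ of (6) is bounded there, whichever $v$ is used in (6).

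If some index $s$ is special, use (6) with $v=v_s$. For each special $t$, the hypothesis gives $\partial_{v_t-v_s}P=0$. This vector field is tangent to $\Sigma$, so term $t$ is bounded as well. In all cases, every branch of $\varphi$ is bounded near a general point of $\Sigma$.

Now let $\Sigma$ be the hyperplane at infinity, with coordinates $\tau=1/z_1$ and $w_k=z_k/z_1$. For a direction $v=(v^1,\dots,v^d)$ we have

$$\partial_v=\tau\Big(-v^1\tau\,\partial_\tau+\sum_{k\ge2}(v^k-v^1w_k)\,\partial_{w_k}\Big).$$

The field in parentheses is tangent to $\Sigma$. Hence, every branch of $\varphi$ is $O(\tau)$ near a general point of $\Sigma$.

The elementary symmetric functions of the branches are rational functions. They have no poles in $\mathbb C^d$, so they are polynomials. They tend to zero along a general line, so they vanish. This shows $\varphi\equiv0$. □

The last lemma is numerical. Put $G(a)=\sum_{k=0}^{a-1}\binom{N-1}k$, so that $G(a)+G(N-a)=2^{N-1}$. For a tuple $b=(b_1,\dots,b_t)$ of positive integers with sum $N$, define

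$$\Delta(b)=2^{N-1}-\sum_sG(b_s),\qquad M(b)=\frac{(N-1)!}{\prod_sb_s!}.$$

**Lemma 3.5.** *If $t\ge2$, then $\Delta(b)+1\le M(b)$.*

*Proof.* For $t=2$ we have $\Delta=0$ and $M=\binom N{b_1}/N\ge1$.

For $t=3$, let the parts be $k\le a\le c$. Then

$$\Delta=\sum_{r=0}^{k-1}\binom{N-1}{a+r}-G(k)=RM-G(k),\qquad R=\sum_{r=0}^{k-1}\frac{k!\,a!\,c!}{(a+r)!\,(c+k-1-r)!}.$$

Since $G(k)\ge1$, the claim holds whenever $R\le1$. Note that $R$ is nonincreasing in $a$ and $c$.

- If $k=1$, then $R=1$.
- If $k=2$ and $a\ge3$, then $R=\frac2{a+1}+\frac2{c+1}\le1$.
- If $k=3$, then $R\le6(\frac1{20}+\frac1{16}+\frac1{20})<1$.
- If $k\ge4$, then $R\le k\cdot k!/(k+1)^{k-1}$. This bound is $96/125$ at $k=4$ and decreases in $k$.

In the remaining case $k=a=2$, direct expansion gives

$$M-\Delta-1=(N-1)(N-5)(N-6)/12\ge0.$$

For $t\ge4$, let $b'=(b_1+b_2,b_3,\dots,b_t)$ and $b''=(b_1,b_2,N-b_1-b_2)$. Then $\Delta(b)=\Delta(b')+\Delta(b'')$, while $M(b')$ and $M(b'')$ are both at most $M(b)/2$. The claim follows by induction. □

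*Proof of Theorem 3.1.* The upper bound is the usual dynamic program over subsets. Take a variable $t_B$ for each nonempty set $B$ of columns, and require

$$x_{1k}\le t_{\{k\}},\qquad t_{B\setminus\{k\}}+x_{|B|,k}\le t_B\quad(k\in B,\ |B|\ge2),\qquad t_{\{1,\dots,N\}}\le1.$$

The first two groups of constraints allow $t_B$ to be as small as the maximum weight of an assignment of the first $|B|$ rows to $B$, and no smaller. Hence, this geometric program is exact. Its cost is $\sum_{a=2}^Na\binom Na=N(2^{N-1}-1)$.

For the lower bound, let a safe formulation of cost $m$ accept $x(z)$ for a non-null set of $z\in Z_N$. Every exact formulation has this property. Identify the affine hull of $Z_N$ with $\mathbb R^{2N-1}$, and apply Lemma 3.3 to the family of all perfect matchings $\sigma$. By (5), we have $|J_\sigma|\ge N-1$.

*Each function serves few matchings.* Let $j\in\bigcup_\sigma J_\sigma$. Call two vertices $g,h$ equivalent for $j$ if $\mathbf e_g-\mathbf e_h\in V(q_j)$, where $\mathbf e_g$ is a unit vector. As $q_j$ is nonconstant, there are at least two classes.

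If $j\in J_\sigma$, then every row $i$ is equivalent to the column $\sigma(i)$. This follows from (4), because moving along $\mathbf e_i-\mathbf e_{\sigma(i)}$ does not change $x_\sigma$. Hence, each class has equally many rows and columns. Let $b^j=(b^j_1,b^j_2,\dots)$ list the numbers of rows in the classes. Then

$$|\{\sigma\mid j\in J_\sigma\}|\le\prod_sb^j_s!=\frac{(N-1)!}{M(b^j)}. \tag{7}$$

*Each matching needs balanced partitions.* Fix $\sigma$, and give the rows weights $0\le w_i<\frac12$ with sum 1. Call a set of vertices *heavy* if its rows have total weight above $\frac12$. We claim that some $j\in J_\sigma$ has no heavy class.

Assume the contrary. Write $p_i=z_i+z_{\sigma(i)}$ and $r_j=1-q_j$, and fix $z^0\in\Omega$. By (3), the function

$$\sum_ip_i(z^0)\log p_i-\sum_{j\in J_\sigma}\lambda_j^\sigma(z^0)\big(q_j(z^0)\log q_j+r_j(z^0)\log r_j\big)$$

is constant. To each function $f$ among the $p_i,q_j,r_j$ we assign a heavy set $B_f$ of rows. For $p_i$, take all rows except $i$. For $q_j$ and $r_j$, take the rows of the heavy class of $j$. In each case, $\mathbf e_g-\mathbf e_h\in V(f)$ for all $g,h\in B_f$.

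Choose a row $h(f)\in B_f$, with $h(q_j)=h(r_j)$. Set $v_f=\mathbf e_{h(f)}-\mathbf e_1$, where $1$ denotes the first row. Any two heavy sets $B_f,B_{f'}$ share a row $g$. Therefore,

$$v_f-v_{f'}=(\mathbf e_{h(f)}-\mathbf e_g)+(\mathbf e_g-\mathbf e_{h(f')})\in V(f)+V(f').$$

Lemma 3.4, evaluated at $z^0$, gives

$$0=\sum_i\partial_{v_{p_i}}p_i-\sum_{j\in J_\sigma}\lambda_j^\sigma(z^0)\,\partial_{v_{q_j}}(q_j+r_j).$$

The second sum is zero. As $h(p_i)\ne i$, the term $\partial_{v_{p_i}}p_i$ equals $-1$ for $i=1$ and $0$ otherwise. This contradiction proves the claim.

*Counting.* Draw $w$ uniformly from the probability simplex on the rows. Its entries are distributed as the spacings of $N-1$ independent uniform points in $[0,1]$. Hence, a set of $a<N$ rows is heavy with the probability that fewer than $a$ of these points lie below $\frac12$, which is $G(a)/2^{N-1}$.

Disjoint sets cannot both be heavy. Thus, $j$ has no heavy class with probability $\Delta(b^j)/2^{N-1}$, and all $w_i$ are below $\frac12$ with probability $1-N/2^{N-1}$. The claim and the union bound give

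$$\sum_{j\in J_\sigma}\Delta(b^j)\ge2^{N-1}-N.$$

With Lemma 3.5 and $|J_\sigma|\ge N-1$, we obtain

$$\sum_{j\in J_\sigma}M(b^j)\ge2^{N-1}-1.$$

Finally, sum over all $\sigma$ and use (7):

$$N!\,(2^{N-1}-1)\le\sum_jM(b^j)\,|\{\sigma\mid j\in J_\sigma\}|\le m\,(N-1)!.$$

Hence, $m\ge N(2^{N-1}-1)$. □

The constraint above has $N^2$ variables. On sparse graphs, the same argument gives a bound that is exponential in the number of variables.

**Corollary 3.6.** *Let $\mathcal F$ be the family of perfect matchings of a simple $d$-regular bipartite graph with $N\geq3$ vertices on each side. Assume that its biadjacency matrix has second singular value $\theta\le d/10-1$. Then every exact formulation of $S(\mathcal F)$ has cost at least $1.2^N$.*

For suitable fixed $d$ there are infinitely many such graphs [12]. The constraint then has $dN$ variables.

*Proof.* The construction of the classes and the claim above did not use completeness of the graph. Take $w_i=1/N$. Then each $\sigma\in\mathcal F$ has some $j\in J_\sigma$ with $b_s^j\le N/2$ for all $s$.

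Fix such a $j$. By the expander mixing lemma, a class with $a$ rows and $a$ columns contains at most $da^2/N+\theta a$ edges. Thus, at most $N(d/2+\theta)$ edges lie inside classes. Let $d_i$ be the number of these edges at row $i$. Every $\sigma$ with $j\in J_\sigma$ uses only these edges. By Brègman's theorem [11] and the inequality of arithmetic and geometric means, the number of such $\sigma$ is at most

$$\prod_i(d_i!)^{1/d_i}\le\prod_i\frac{d_i+1}2\le(0.3\,d)^N.$$

The van der Waerden bound [11] gives $|\mathcal F|\ge d^NN!/N^N\ge(d/e)^N$. Hence, $m\ge(0.3\,e)^{-N}>1.2^N$. □

At the other extreme, we can identify the families for which robustness needs no more additions than one nominal constraint.

**Proposition 3.7.** *Let $\mathcal F$ be a nonempty family of $r$-element sets, $r\geq1$. Then $S(\mathcal F)$ has an exact formulation of cost at most $r-1$ if and only if $\mathcal F$ is the family of bases of a matroid.*

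*Proof.* For a matroid, use the constraints

$$t_1+\dots+t_r\le1,\qquad\prod_{e\in I}x_e\le t_1\cdots t_{|I|}\quad\text{for all nonempty independent sets }I.$$

If $x\in S(\mathcal F)$, the weights chosen successively by the greedy algorithm give a feasible $t$. Conversely, the monomial constraints imply that $x_A$ is weakly log-majorized by $t$ for every basis $A$. Hence, $\sum_{e\in A}x_e\le\sum_it_i\le1$, see [13].

If $\mathcal F$ is not the family of bases of a matroid, the convex hull of its incidence vectors has an edge with endpoints $A,B$ such that $|B\setminus A|\ge2$ [6]. All sets have equal size. After shifting and scaling an objective vector that exposes this edge, we therefore get a point of $S(\mathcal F)$ at which exactly $A$ and $B$ are tight. Apply Lemma 3.3 to a small ball around this point in the affine space where both are tight.

By (5), we have $|J_A|,|J_B|\ge r-1$. Cost at most $r-1$ would thus force $J_A=J_B$. By (4), $x_A$ would then determine $x_B$. This is false, as weight can be moved between two elements of $B\setminus A$. □

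Note that the instance in Theorem 3.1 has one posynomial constraint, certain coefficients and a polyhedral uncertainty set, just as the hard instance of [5]. Comparing the theorem with (1) and (2) shows the limits of the lower bound.

**Remark 3.8.** *Each of the $N^2$ exponential inequalities in (1) has the form $e^y\le t$. By Theorem 3.1, polynomially many log-sum-exp terms cannot replace them exactly, whatever polynomial or integrality constraints on the logarithmic variables are added. If any positive relative error is tolerated, $N^2$ additions suffice.*
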